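# The Minimax Round Complexity of Federated Learning with Global and Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well $n$ devices with $m$ data points each can learn in $R$ rounds of communication when local computation is free. For convex $G$-Lipschitz losses in high dimension, the minimax excess risk is
$$\frac{G}{\sqrt m}\Big(r+\frac{D}{\sqrt n}+\frac{D}{R}\Big),$$
where $D$ bounds the norm of the average target model and $r$ bounds the spread of the personal targets. The rate is attained by the mixture objective of Hanzely and Richtárik. Our main result is the lower bound. It holds for all randomized protocols, even with superpolynomially long messages, and its last term is present even if all devices sample from the same distribution. Thus matching the accuracy of pooled i.i.d. data takes $\tilde\Theta(\sqrt n)$ rounds. We also settle the round complexity of convex optimization with randomly partitioned data: with or without smoothness and strong convexity, random partitioning saves a factor $\tilde\Theta(\sqrt m)$.

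## 1 Introduction

A phone or a hospital rarely holds enough data to train a good model. Many of them together do, but their data cannot be collected in one place, and every exchange with a server is slow. The purpose of federated learning (FL) is to obtain the accuracy of pooled data with few such exchanges.

### 1.1 Federated learning from finite data

Device $i\in\{1,\dots,n\}$ holds $m$ independent samples from a distribution $\mathcal D_i$. We identify a sample with its loss $\ell:\mathbb R^d\to\mathbb R$. The device knows the average $f_i$ of its $m$ losses and wants a model with small risk $F_i(x):=\mathbb E_{\ell\sim\mathcal D_i}\ell(x)$.

Classical FL minimizes $\frac1n\sum_i f_i$ over one global model. Hanzely and Richtárik [10] proposed giving each device its own model and solving
$$\min_{x_1,\dots,x_n}\ \frac1n\sum_{i=1}^n\Big(f_i(x_i)+\frac\mu2\|x_i\|^2\Big)+\lambda\psi(x),\qquad \psi(x):=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2, \tag{1}$$
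where $\bar x$ is the average model and we have written the strongly convex part explicitly. They showed that a smaller $\lambda$ requires less communication, and argued that personalization makes FL cheaper. The optimal round complexity of (1) for linear-span methods was found in [9].

### 1.2 Two gaps in the current theory

The first gap is that changing $\lambda$ changes the problem. At $\lambda=0$, (1) needs no communication, but nothing is learned from other devices. To show that personalization saves communication, or that (1) is the right objective, one must compare methods at equal *risk*.

The second gap concerns lower bounds. The round lower bounds of [2, 9] assign the data adversarially and restrict the form of the algorithm. Arjevani and Shamir [2] stress that their bounds do not apply to randomly partitioned data, and they ask for multi-round bounds without structural assumptions. Lee et al. [14] treat random partitions, but for a restricted class of algorithms. The bound of [22] concerns stochastic gradient oracles, so it does not constrain a device that can inspect its data. The bounds of [1, 7, 19] hold for all protocols, but count bits on worst-case inputs.

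Meanwhile, methods that exploit local computation keep improving [15, 18]. None of these lower bounds excludes a protocol that learns optimally from i.i.d. data in two rounds. So we ask:

> *If devices may compute anything and send anything of reasonable length, how much accuracy can $R$ rounds buy, and which objective delivers it?*

## 2 Contributions

◇ **A lower bound for homogeneous data and all protocols.** Even for identically distributed devices, every $R$-round protocol has worst-case excess risk $\Omega\big(GD/(R\sqrt m\log n)\big)$ (Thms. 3.1 and 4.3). Training alone gives $GD/\sqrt m$. So, up to logarithms, *$R$ rounds are worth the data of $R^2$ devices*, however many more take part. To our knowledge, this is the first polynomial lower bound on rounds for unrestricted protocols on i.i.d. data.

◇ **The mixture objective is minimax optimal.** Solving (1) matches the lower bound up to logarithms, for every round budget and every spread of the personal models (Thm. 3.1). A budget of $R$ rounds costs as much accuracy as a spread of $D/R$. The upper bound is essentially due to Wang et al. [21], and we include a short proof. What is new is that no protocol does better. For minimax personalization without a communication constraint, see [4].

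◇ **Personalization saves a factor $\sqrt m$ at equal risk.** If the devices share a minimizer but are otherwise unrelated, personalized models reach the accuracy of pooled data in $\tilde\Theta(\sqrt n)$ rounds. A global model needs $\tilde\Theta(\sqrt{nm})$ rounds (Thm. 3.3).

◇ **Randomly partitioned data.** We find the round complexity for all four function classes of [2] (Thm. 3.4). For smooth strongly convex problems with condition number $\kappa$, it is $\tilde\Theta(1+\sqrt{\kappa/m})$. Our method needs neither the extra resampled data of [14] nor the Hessian concentration used in [11, 23]. It applies the sample-reuse idea of Jin et al. [12].

◇ **Technique.** Devices with i.i.d. data have overlapping knowledge, so two-party communication arguments do not apply. We encode tree pointer jumping in the number-on-the-forehead model, whose hardness is due to Viola and Wigderson [20], as a convex learning problem. Splitting many parallel chains among the samples follows [14]. Nearly orthogonal codes were used in stochastic convex optimization by Feldman [6].

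## 3 Minimax Rates for FL

### 3.1 Technical preliminaries

Throughout, $n,b\ge2$ and $m,R\ge1$. Logarithms are base 2, and $c,C>0$ are absolute constants that may change between lines. The tilde in $\tilde O$ and $\tilde\Theta$ hides powers of logarithms of the parameters. All losses are convex and $G$-Lipschitz, with $\mathbb E|\ell(0)|<\infty$. We write $F:=\frac1n\sum_iF_i$.

**Protocols.** In each round of an *$(R,b)$-protocol*, all devices simultaneously upload $b$ bits each. An upload is an arbitrary function of the device's data, all earlier uploads, and shared randomness. After $R$ rounds, device $i$ computes a model $\hat x_i$ from the same sources. This covers any server computation and unlimited downlink traffic. A protocol is *global* if all devices output one model, determined by the uploads and the shared randomness.

Some limit on $b$ is necessary, since otherwise the devices could upload their data. Our upper bounds hold in every dimension with $b=\tilde O(d)$. Our lower bounds hold whenever
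$$d\ \ge\ C\,m\,(R\log n)^5\log b. \tag{2}$$
For example, (2) allows $b=2^{\sqrt d}$ once $d$ exceeds a fixed polynomial in $m$, $R$ and $\log n$.

**Excess risk.** For $0\le r\le D$, let
$$\mathcal E_r:=\mathbb E\,\frac1n\sum_iF_i(\hat x_i)-\min\Big\{\frac1n\sum_iF_i(u_i):\ \|\bar u\|\le D,\ \frac1n\sum_i\|u_i-\bar u\|^2\le r^2\Big\}.$$
At $r=0$, the benchmark is the best global model of norm at most $D$.

### 3.2 Characterization of the optimal trade-off

**Theorem 3.1 (personalized models).** Algorithm 1 below, applied to (1) with suitable $\lambda$ and $\mu$, uses at most $R$ rounds and satisfies, for all $\mathcal D_1,\dots,\mathcal D_n$,
$$\mathcal E_r\le \frac{CG}{\sqrt m}\Big(r+\frac D{\sqrt n}+\frac{D\log(nm)}R\Big).$$
Under (2), for every $(R,b)$-protocol there are distributions with
$$\mathcal E_r\ge \frac{cG}{\sqrt m}\Big(r+\frac D{\sqrt n}+\frac{D}{R\log n}\Big).$$
The lower bound without the term $r$ holds even if $\mathcal D_1=\dots=\mathcal D_n$.

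The first two terms are unavoidable even with unlimited communication. Comparing them with the third gives the following.

**Corollary 3.2.** Reaching the best worst-case risk, up to a constant factor, takes $\tilde\Theta(\min\{\sqrt n,\ D/r\})$ rounds.

Next we require a single model for all devices.

**Theorem 3.3 (a global model).** Let $0\le\zeta\le G$, and consider distributions for which every $F_i-F$ is $\zeta$-Lipschitz. The global output of Algorithm 1, with suitable $\lambda$ and $\mu$ and at most $R$ rounds, satisfies
$$\mathcal E_0\le C\Big(\frac{GD}{\sqrt{nm}}+\Big(\zeta+\frac G{\sqrt m}\Big)\frac{D\log(nm)}R\Big).$$
Under (2), for every global $(R,b)$-protocol there are such distributions with
$$\mathcal E_0\ge c\Big(\frac{GD}{\sqrt{nm}}+\Big(\zeta+\frac G{\sqrt m\log n}\Big)\frac DR\Big).$$
This holds even if all $F_i$ share a minimizer of norm at most $D$.

For $r=0$ and $\zeta=G$, the two theorems measure the same risk against the same benchmark. Personalization improves the communication term from $GD/R$ to $GD/(R\sqrt m)$.

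Finally, let the losses also be $L$-smooth, where $L=\infty$ is allowed. In the *convex case*, error is measured against the best point of norm at most $D$. In the *strongly convex case*, we add $\frac\mu2\|x\|^2$ to the objective and measure error against its minimum. For a target expected error $\varepsilon$, define respectively
$$W:=\min\Big\{\frac{GD}\varepsilon,\sqrt{\frac{LD^2}\varepsilon}\Big\},\qquad W:=\min\Big\{\frac G{\sqrt{\mu\varepsilon}},\sqrt{\frac L\mu}\Big\}.$$
Up to logarithms, these are the round counts of [2] for adversarially assigned data.

**Theorem 3.4 (homogeneous data).** Consider either of the following tasks.

(a) All $\mathcal D_i$ are equal, and the objective is $F$. Here $\varepsilon\ge CGD/\sqrt{nm}$ in the convex case, and $\varepsilon\ge CG^2/(\mu nm)$ in the strongly convex case.

(b) An arbitrary list of $nm$ losses is dealt uniformly at random to $n\ge8$ devices, and the objective is their average. Here $\varepsilon>0$ is arbitrary.

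In both tasks, a global protocol with $\tilde O(1+W/\sqrt m)$ rounds has expected error at most $\varepsilon$. Under (2), every $(R,b)$-protocol with this guarantee has $R\ge cW/(\sqrt m\log n)$.

For instance, if $G=L=D=1$, the accuracy of pooled data costs $\tilde\Theta(1+(n/m)^{1/4})$ rounds.

## 4 The Lower Bound

### 4.1 Understanding the obstacle

A standard hard objective is a chain whose odd links belong to one device and whose even links belong to another. This fails here for two reasons. With i.i.d. data, some device receives both halves. With long messages, a device can upload its entire half.

To address the first problem, we use many chains and color their links with about $\log n$ colors. For a typical chain, every device then misses some color. To address the second, we hide each chain as one path in a huge tree.

A device may still know most of the tree, so we use a game in which each player sees nearly everything. Let $\Sigma$ be an alphabet of size $N$. The nodes at depth $t$ are the strings in $\Sigma^t$. Let $\Pi_t:\Sigma^{t-1}\to\Sigma$, for $t=1,\dots,T$, be independent uniformly random tables. They define a path: $w_0$ is the empty string, and $w_t$ is $w_{t-1}$ followed by the symbol $\Pi_t(w_{t-1})$.

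Player $t$ sees every table except $\Pi_t$. Players $1,\dots,T-1$ write public messages in this order, of fixed lengths $b_t$ with $\sum_tb_t\le B$. Player $T$ then names a set $A\subset\Sigma$ with $|A|\le N/2$. The players win if $\Pi_T(w_{T-1})\in A$.

**Lemma 4.1 (after [20]).** If $N\ge10(B+T)\,8^{10T}$, the players win with probability less than $3/5$.

### 4.2 The hard instance

Fix the number of chains $M\ge1$ and the number of colors $k\ge2$. Set
$$T:=k(R+1),\qquad N:=10(nRb+T)\,8^{10T},\qquad s:=\frac D{\sqrt{MT}},$$
and let $\Sigma:=\{\pm1,\dots,\pm N/2\}$.

Give each non-root node $w$ a unit vector $v_w\in\mathbb R^{d_0}$. Opposite children of a node receive opposite vectors: $v_{w(-a)}=-v_{wa}$. All other pairs of distinct nodes at the same depth satisfy
$$|\langle v_w,v_{w'}\rangle|\le\frac1{4T}. \tag{3}$$
By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d_0=O(T^3\log N)$.

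A model $x$ consists of blocks $x^{j,t}\in\mathbb R^{d_0}$, for $1\le j\le M$ and $1\le t\le T$. Any further coordinates are ignored. Chain $j$ has its own independent tables $\Pi^j_t$ and path $(w^j_t)_t$. For $w\in\Sigma^{t-1}$, define the affine function
$$h_{j,w}(x):=\langle v_w,x^{j,t-1}\rangle-\langle v_{w\Pi^j_t(w)},x^{j,t}\rangle-\frac s{2T},$$
where the first term is replaced by the constant $s$ if $t=1$.

A *type* is a pair $(j,\gamma)$ of a chain and a color $\gamma\in\{1,\dots,k\}$. Its polyhedron is
$$S_{j,\gamma}:=\{x:\ h_{j,w}(x)\le0\ \text{ for all } t\le T \text{ with } t\equiv\gamma \ (\mathrm{mod}\ k)\text{ and all } w\in\Sigma^{t-1}\}.$$
It depends only on the tables of chain $j$ with color $\gamma$. We call chain $j$ *split* if no device holds all $k$ of its polyhedra.

**Lemma 4.2.** The sets $S_{j,\gamma}$ have a common point of norm $D$. Suppose that types are assigned to devices independently of the tables, and that each chain is split with probability at least $1/2$. Then every output $\hat x_i$ of an $(R,b)$-protocol satisfies
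$$\mathbb E\,\frac1{Mk}\sum_{j,\gamma}\operatorname{dist}(\hat x_i,S_{j,\gamma})\ \ge\ \frac D{10\sqrt2\;k\sqrt{Mk}\,(R+1)}.$$

Taking $k\approx\log n$ and $Mk\approx m$ gives our main lower bound.

**Theorem 4.3.** Assume (2). For every $D>0$ and every $(R,b)$-protocol, there is a distribution over polyhedra with a common point of norm $D$ such that the following holds. If every device receives $m$ independent samples and $S$ is a fresh sample, then
$$\frac1n\sum_i\mathbb E\operatorname{dist}(\hat x_i,S)\ \ge\ \frac D{240\,R\sqrt m\log n}.$$

For the loss $G\operatorname{dist}(\cdot,S)$, one model fits every sample perfectly. The lower bound therefore needs neither heterogeneity nor label noise.

## 5 Optimal Algorithms

### 5.1 The mixture objective

Let $x(\lambda)$ solve (1). The quadratic part of (1) equals
$$Q(x):=\frac\mu2\|\bar x\|^2+(\lambda+\mu)\psi(x).$$
The next bound follows from algorithmic stability [3, 17, 21].

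**Proposition 5.1.** For every fixed $u=(u_1,\dots,u_n)$,
$$\mathbb E\Big[\frac1n\sum_iF_i(x_i(\lambda))+Q(x(\lambda))\Big]\le\frac1n\sum_iF_i(u_i)+Q(u)+\frac{2G^2}m\Big(\frac1{n\mu}+\frac1{\lambda+\mu}\Big).$$
This also holds for $n=1$.

We solve (1) by the accelerated proximal method of [9, 21]. Put
$$\tau:=\sqrt{1+\lambda/\mu},\qquad p_i(y):=\arg\min_x\Big\{f_i(x)+\frac\mu2\|x\|^2+\frac\lambda2\|x-y\|^2\Big\}.$$

> **Algorithm 1.** Start from $z^0=y^0=0$. In round $t=0,1,\dots$:
>
> 1. Each **device** uploads a rounded copy of $p_i(y^t)$.
> 2. The **server** averages the uploads to get $z^{t+1}$, and sets $y^{t+1}=z^{t+1}+\frac{\tau-1}{\tau+1}(z^{t+1}-z^t)$.
>
> The last iterate $\hat z$ is the global output. The personalized outputs are $\hat x_i=p_i(\hat z)$.

The proof of Theorem 3.1 selects, up to logarithms,
$$\lambda+\mu\approx\frac{G}{\sqrt m\,(r+D/\sqrt n+D/R)}.$$
Thus a tight round budget calls for more personalization, even when the devices are identically distributed.

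### 5.2 Variance reduction with reused samples

For smooth losses, one device runs the inner loops of SVRG [13] inside an accelerated proximal point method. It uses the same samples in every outer iteration. A small Gaussian perturbation keeps the outer iterates almost independent of those samples.

**Proposition 5.2.** Let $nm$ fixed $L$-smooth losses be dealt uniformly at random. Let $P$ be their average plus $\frac\mu2\|x\|^2$, with minimizer $x^\star$. For $\delta\in(0,\frac12]$, put $\kappa:=1+L/\mu$ and $\Lambda:=\log(dm\kappa/\delta)$. There is a global protocol with
$$O\big(\Lambda^2+\Lambda^{5/2}\sqrt{\kappa/m}\big)$$
rounds and $b=O(d\Lambda^2)$ whose output is within $\delta G/\mu$ of $x^\star$ with probability at least $1-\delta$.

## 6 Possible Extensions

Our bounds match only up to logarithmic factors. The hard losses also have very long descriptions, which is unavoidable when very long messages are allowed. Lower bounds for linear models with $\tilde O(d)$-bit messages would need another construction. Finally, Theorem 3.4 treats smoothness only for homogeneous data. How much smoothness helps personalized learning on heterogeneous devices remains open.

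# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

We follow the direct-product argument of [20]. We may assume the players are deterministic, with strategies defined for all possible earlier messages. Let $p$ be their winning probability, and put $q:=10(B+T)$ and $\eta:=1/(10T)$.

For $0\le t\le T-1$, define *experiment $t$* as follows. Draw $q$ independent copies of each of $\Pi_1,\dots,\Pi_t$, and one copy of each remaining table. Choosing one copy of each table gives a *run*, so there are $q^t$ runs. A *script* fixes the first $t$ messages of every run in advance. Players $t+1,\dots,T$ then follow their strategies in each run.

Let $E_t$ be the event that all runs win and that together they reach at least $(1-\eta t)q^t$ distinct nodes of depth $t$. Let $p_t$ be the largest probability of $E_t$ over all scripts, so that $p_0=p$. We claim
$$p_t\ \ge\ 2^{-q^{t-1}b_t}\big(p_{t-1}^{\,q}-4^{-q^t}\big),\qquad 1\le t\le T-1. \tag{4}$$

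Take an optimal script for experiment $t-1$, and let $Z$ consist of all its tables except $\Pi_t$. Then $Z$ determines the node at depth $t-1$ in every run. It also determines the message of player $t$ in every run, because the earlier messages are scripted.

Now draw $q$ independent copies of $\Pi_t$. By Jensen's inequality, $E_{t-1}$ holds for all of them with probability
$$\mathbb E\big[\mathbb P(E_{t-1}\mid Z)^q\big]\ge p_{t-1}^{\,q}.$$

Given $Z$, expose one at a time the $q$ pointers at each distinct node reached at depth $t-1$. There are at most $q^t$ pointers. Each repeats an earlier pointer at the same node with conditional probability at most $q/N$. Hence more than $\eta q^t$ repetitions occur with probability at most
$$2^{q^t}(q/N)^{\eta q^t}\le4^{-q^t}.$$
If this does not happen and $E_{t-1}$ holds for every copy, then all $q^t$ runs win and reach at least $(1-\eta t)q^t$ distinct nodes.

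The messages of player $t$ do not depend on the copy of $\Pi_t$, so together they take at most $2^{q^{t-1}b_t}$ values. Add to the script the value that is most likely jointly with the event just described. This proves (4).

Put $\rho_t:=p_t^{1/q^t}$. If $\rho_{t-1}\ge\frac12$, then $p_{t-1}^q\ge2\cdot4^{-q^t}$, and (4) gives $\rho_t\ge2^{-(b_t+1)/q}\rho_{t-1}$. If $p\ge\frac35$, induction therefore yields
$$\rho_t\ge\tfrac35\,2^{-(B+T)/q}=\tfrac35\,2^{-1/10}>0.55\qquad\text{for all }t\le T-1.$$

In experiment $T-1$, however, all messages are scripted. The named sets and the nodes at depth $T-1$ are then independent of $\Pi_T$. The pointers at distinct nodes are independent, and each falls in a named set with probability at most $\frac12$. Thus $\rho_{T-1}\le2^{-9/10}<0.54$, a contradiction. ∎

### A.2 Proof of Lemma 4.2

*A common point.* Let $x_\star^{j,t}:=s\,v_{w^j_t}$, so that $\|x_\star\|=D$. For $w=w^j_{t-1}$ we have $h_{j,w}(x_\star)=-s/(2T)$. For any other $w\in\Sigma^{t-1}$, the first inner product is at most $s/(4T)$. Moreover, $w\Pi^j_t(w)$ and $w^j_t$ have different parents, so by (3) the second inner product is at least $-s/(4T)$. Hence $h_{j,w}(x_\star)\le0$.

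*Reduction to the game.* Fix a device $i$ and a chain $j$. Condition on the shared randomness, the assignment of types, and the tables of all other chains. Suppose that chain $j$ is split. For each device $i'$, choose a color $\gamma(i')$ of chain $j$ that it lacks. Put $t^*:=Rk+\gamma(i)\le T$, and condition also on the tables of chain $j$ beyond depth $t^*$.

We play the game on the tables $\Pi^j_1,\dots,\Pi^j_{t^*}$.

- For $1\le e\le R$ and $1\le\gamma\le k$, player $(e-1)k+\gamma$ writes the round-$e$ uploads of all devices $i'$ with $\gamma(i')=\gamma$. This is possible because the uploads of earlier rounds are already public, and the data of these devices involve no table of color $\gamma$ in chain $j$.
- Players $t$ with $Rk<t<t^*$ are silent.
- Player $t^*$ can compute both $\hat x_i$ and $w:=w^j_{t^*-1}$. It names $A:=\{a:\langle v_{wa},\hat x_i^{j,t^*}\rangle>0\}$.

Since $v_{w(-a)}=-v_{wa}$, we have $|A|\le N/2$. The players write $nRb$ bits in total. By Lemma 4.1, with probability at least $\frac25$,
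$$\langle v_{w^j_{t^*}},\hat x_i^{j,t^*}\rangle\le0. \tag{5}$$

*From losing to distance.* Let $H_\gamma$ be the sum of $h_{j,w^j_{t-1}}$ over all $t\le t^*$ of color $\gamma$. Under (5), telescoping gives
$$\sum_\gamma H_\gamma(\hat x_i)=s-\langle v_{w^j_{t^*}},\hat x_i^{j,t^*}\rangle-\frac{st^*}{2T}\ge\frac s2.$$
Each $H_\gamma$ is nonpositive on $S_{j,\gamma}$. It has at most $R+1$ summands, and they involve disjoint blocks because $k\ge2$. So $H_\gamma$ is $\sqrt{2(R+1)}$-Lipschitz, and
$$\sum_\gamma\operatorname{dist}(\hat x_i,S_{j,\gamma})\ge\frac s{2\sqrt{2(R+1)}}=\frac D{2\sqrt{2Mk}\,(R+1)}.$$
This holds with probability at least $\frac12\cdot\frac25$. Taking expectations, dividing by $k$, and averaging over $j$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

Take
$$k:=\min\{m+1,\lceil\log(2n)\rceil\},\qquad M:=\lceil6m/k\rceil.$$
Then $2\le k\le3\log n$ and $6m\le Mk\le8m$. The instance uses $MTd_0=O\big(m(R\log n)^5\log b\big)$ coordinates, which (2) provides.

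Let each sample be the polyhedron of a uniformly random type. If $k=m+1$, every chain is split. Otherwise, a chain that is not split contributes at least $k$ samples to some device. This has probability at most
$$n\binom mkM^{-k}\le n\Big(\frac{em}{Mk}\Big)^k\le n2^{-k}\le\frac12. \tag{6}$$
Lemma 4.2 now gives the lower bound
$$\frac D{40k\sqrt m(R+1)}\ge\frac D{240R\sqrt m\log n}$$
on average over the tables and the devices. Some fixed choice of tables attains at least this average. ∎

## B Proofs for Section 5

We use two published results.

**Inexact acceleration** ([16, Prop. 4], converted to distances). Let $\Phi$ be $L'$-smooth and strongly convex, with condition number $\kappa'$ and minimizer $z^\star$. Starting from $z^0=y^0=0$, let
$$z^{t+1}=y^t-\tfrac1{L'}\nabla\Phi(y^t)+e^t,\qquad y^{t+1}=z^{t+1}+\tfrac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}(z^{t+1}-z^t).$$
Then, for arbitrary errors $e^t$,
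$$\|z^t-z^\star\|\le C\kappa'\Big(\big(1-1/\sqrt{\kappa'}\big)^{t/2}\|z^\star\|+\sum_{t'<t}\|e^{t'}\|\Big). \tag{7}$$

**SVRG** ([13, Thm. 1]). Consider an average of convex $L'$-smooth functions that is $(L'/\kappa')$-strongly convex. An SVRG epoch uses one full gradient and $\lceil50\kappa'\rceil$ independent uniform samples, with stepsize $1/(10L')$, and returns a random inner iterate. Each epoch halves the expected suboptimality.

### B.1 Proof of Proposition 5.1

Put $a:=\frac1{n\mu}+\frac1{\lambda+\mu}$. For $h\in\mathbb R^{nd}$, the Cauchy–Schwarz inequality gives
$$\|h_i\|^2\le a\big(n\mu\|\bar h\|^2+(\lambda+\mu)\|h_i-\bar h\|^2\big)\le2na\,Q(h).$$

Replace one sample $\ell$ of device $i$ by an independent copy. Let $x$ and $x'$ be the solutions of (1) before and after the replacement, and put $h:=x'-x$. Each objective is $Q$ plus a convex function. So its value at the other minimizer exceeds its minimum by at least $Q(h)$. Adding these two inequalities gives
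$$2Q(h)\le\frac{2G}{nm}\|h_i\|,\qquad\text{hence}\qquad\|h_i\|\le\frac{2Ga}m.$$

The sample $\ell$ is independent of $x'$, and $x'$ has the law of $x$. Averaging over the replaced sample, we get
$$\mathbb E[F_i(x_i)-f_i(x_i)]=\mathbb E[\ell(x_i')-\ell(x_i)]\le\frac{2G^2a}m.$$
It remains to compare the value of (1) at $x$ with its value at $u$, and to take expectations. ∎

### B.2 Proof of Proposition 5.2

Note that $\|x^\star\|\le G/\mu$. Let $J:=\lceil C\Lambda\rceil$ with $C$ large. If $m<102J$, accelerated gradient descent on $P$ with rounded gradients suffices. Indeed, by (7) it takes $O(\sqrt\kappa\Lambda)=O(\Lambda^{3/2}\sqrt{\kappa/m})$ rounds. Assume from now on that $m\ge102J$.

*Samples.* Device 1 holds a uniform sample drawn without replacement from the $nm$ losses. It converts this into $m$ independent uniform draws as follows. After using $j$ distinct samples, it repeats a uniformly chosen one of them with probability $j/(nm)$. Otherwise it takes its next unused sample.

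*Inner solver.* Put $\beta:=\max\{\mu,100JL/m\}$ and
$$p(y):=\arg\min_x\Big\{P(x)+\frac\beta2\|x-y\|^2\Big\}.$$
This subproblem has $\kappa'=1+L/(\mu+\beta)\le\min\{\kappa,\,1+m/(100J)\}$. So $m$ draws suffice for $J$ SVRG epochs started at $y$. An epoch takes two rounds: one to collect the full gradient, and one for device 1 to upload its result.

The inner steps are nonexpansive in the current iterate. Hence an epoch is $O(m)$-Lipschitz in its starting point and in its stepsize-scaled full gradient. All iterates have norm at most $(Cm)^J(\|y\|+G/\mu)$. Uploads of $O(d\Lambda^2)$ bits therefore keep the total effect of rounding below $2^{-J}(\|y\|+G/\mu)$.

Let $\omega$ collect the partition, the draws and the random choices of inner iterates. Let $A(y,\omega)$ be the output of the solver. For every *fixed* $y$,
$$\mathbb E_\omega\|A(y,\omega)-p(y)\|^2\le C\kappa\,2^{-J}(\|y\|+G/\mu)^2. \tag{8}$$

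*Outer loop.* The map $p$ is a gradient step on the Moreau envelope of $P$, which has minimizer $x^\star$ and condition number $1+\beta/\mu\le2\kappa$. As in [8], we accelerate this step. We run $I=O(\sqrt{1+\beta/\mu}\,\Lambda)$ iterations with
$$z^{t+1}=A(y^t,\omega)+\sigma g^t,\qquad \sigma:=\frac{\delta^2G}{C\mu\kappa I\sqrt d}.$$
The $g^t$ are independent standard Gaussian vectors, and the same $\omega$ is used throughout. The number of rounds is $2JI$, as claimed.

Compare this with the ideal process $z^{t+1}=p(y^t)+\sigma g^t$. By (7), the ideal process satisfies
$$\mathbb E\|z^I-x^\star\|\le\frac{\delta^2G}{2\mu},\qquad\mathbb E\|y^t\|^2\le \frac{C\kappa^2G^2}{\mu^2}.$$
By Markov's inequality, it misses the required accuracy with probability at most $\delta/2$.

In the ideal process, $y^t$ is independent of $\omega$, so (8) applies. The chain rule [5] for the joint laws of $(\omega,z^1,\dots,z^I)$ gives
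$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\sum_{t<I}\frac{\mathbb E_{\rm ideal}\|A(y^t,\omega)-p(y^t)\|^2}{2\sigma^2}\le\frac{C\,I^3\kappa^5d}{\delta^4}\,2^{-J}.$$
Since $I=O(\sqrt\kappa\Lambda)$ regardless of $J$, our choice of $J$ makes this at most $\delta^2/2$. By Pinsker's inequality, the two laws are within $\delta/2$ in total variation. ∎

## C Proofs for Section 3

### C.1 Upper bounds in Theorems 3.1 and 3.3

For $\lambda>0$, define
$$\Phi(z):=\frac1n\sum_i\min_x\Big\{f_i(x)+\frac\mu2\|x\|^2+\frac\lambda2\|x-z\|^2\Big\}.$$
This function is $\lambda$-smooth and $\frac{\lambda\mu}{\lambda+\mu}$-strongly convex, so its condition number is $\tau^2$. Its minimizer is $\bar x(\lambda)$, and $x_i(\lambda)=p_i(\bar x(\lambda))$. Averaging the optimality conditions of (1) gives $\|\bar x(\lambda)\|\le G/\mu$.

Algorithm 1 is the accelerated method applied to $\Phi$, and each $p_i$ is nonexpansive. Let $\tau\le\sqrt{nm}$. By (7), after $C\tau\log(nm)$ rounds,
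$$\|\hat x_i-x_i(\lambda)\|\le\|\hat z-\bar x(\lambda)\|\le\frac G{\mu nm}. \tag{9}$$
All uploads have norm at most $(nm)^{O(1)}G/\mu$ and need accuracy $(nm)^{-O(1)}G/\mu$. So $b=O(d\log(nmd))$ suffices. If $\tau=1$, then $\lambda=0$ and one round gives (9). Thus $R$ rounds allow any
$$1\le\tau\le\tau_R:=\min\Big\{\sqrt{nm},\ \max\Big\{1,\frac{cR}{\log(nm)}\Big\}\Big\}.$$

*Personalized outputs.* Take $\tau:=\min\{\tau_R,\sqrt n\}$ and $\rho:=\sqrt{r^2+D^2/\tau^2}$. Every benchmark $u$ has $Q(u)\le\mu\tau^2\rho^2/2$. Proposition 5.1 and (9) give
$$\mathcal E_r\le\frac{\mu\tau^2\rho^2}2+\frac{5G^2}{m\mu\tau^2}.$$
Choosing $\lambda+\mu=\mu\tau^2=G/(\rho\sqrt m)$ yields $\mathcal E_r\le6G\rho/\sqrt m$, as required.

*Global output.* Take $\tau:=\tau_R$. The functions $F-F_i$ are $\zeta$-Lipschitz and sum to zero. Hence, for every $x$,
$$F(\bar x)\le\frac1n\sum_iF(x_i)\le\frac1n\sum_iF_i(x_i)+\zeta\sqrt{2\psi(x)}\le\frac1n\sum_iF_i(x_i)+Q(x)+\frac{\zeta^2}{2\mu\tau^2}.$$
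Proposition 5.1 with $u_1=\dots=u_n$, together with (9), gives
$$\mathcal E_0\le\frac{\mu D^2}2+\frac1\mu\Big(\frac{3G^2}{nm}+\frac{2G^2/m+\zeta^2/2}{\tau^2}\Big).$$
Optimizing over $\mu$ and using $\zeta\le G$ completes the proof. ∎

### C.2 Lower bounds in Theorems 3.1 and 3.3

It suffices to obtain each term on a separate instance.

*The term $GD/(R\sqrt m\log n)$.* Apply Theorem 4.3 with the losses $G\operatorname{dist}(\cdot,S)$. The common point has zero risk.

*The terms $GD/\sqrt{nm}$ and $Gr/\sqrt m$.* We use the classical two-point argument. Let $\ell(x)=G|x^{(1)}-\xi|$, where $x^{(1)}$ is the first coordinate. For a hidden uniform sign $\theta$, let $\xi=\pm\theta a$ with probabilities $(1\pm\beta)/2$. The risk is minimized at $x^{(1)}=\theta a$, and any $x$ with $\theta x^{(1)}\le0$ has excess risk at least $G\beta a$.

Take $\beta=1/(4\sqrt\nu)$. The two laws of $\nu$ samples have relative entropy at most $3\nu\beta^2=3/16$ nats. By Pinsker's inequality, every estimate of $\theta$ errs with probability at least $1/3$.

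One sign shared by all devices, with $a=D$ and $\nu=nm$, gives the first term. Independent signs, with $a=r$ and $\nu=m$, give the second. Neither argument restricts communication.

*The term $\zeta D/R$ for global protocols.* Use Lemma 4.2 with $M=1$ and $k=2$. Odd devices always receive the loss $\frac\zeta2\operatorname{dist}(\cdot,S_{1,1})$, and even devices always receive $\frac\zeta2\operatorname{dist}(\cdot,S_{1,2})$. The chain is split, every $F_i-F$ is $\zeta$-Lipschitz, and all $F_i$ vanish at the common point. Each of the two losses has weight at least $1/3$ in $F$. Hence, for some choice of tables, the global output has excess risk at least $c\zeta D/R$. ∎

### C.3 Proof of Theorem 3.4

*Lower bound.* Put $\chi:=240R\sqrt m\log n$. Let $\varphi(t)=Lt^2/2$ for $t\le G/L$, and $\varphi(t)=Gt-G^2/(2L)$ otherwise. If $L=\infty$, let $\varphi(t)=Gt$. Then $\varphi$ is convex and increasing on $[0,\infty)$, and $\varphi(t)\ge\frac12\min\{Gt,Lt^2\}$. For finite $L$, the loss $\varphi(\operatorname{dist}(\cdot,S))$ is a Moreau envelope of $G\operatorname{dist}(\cdot,S)$. It is therefore convex, $G$-Lipschitz and $L$-smooth.

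For task (a), use these losses in Theorem 4.3.

For task (b), keep the same $M$ and $k$. Form a list with $\lfloor nm/(Mk)\rfloor$ copies of each type, and fill the remaining places with zero losses. Since $n\ge8$, each type makes up at least a fraction $1/(2Mk)$ of the list. Each chain makes up at most a fraction $1/M$, so (6) also holds for sampling without replacement. Hence Lemma 4.2 applies.

In both tasks, for some choice of tables, Jensen's inequality shows that the expected unregularized objective is at least
$$\frac14\min\Big\{\frac{GD}\chi,\frac{LD^2}{\chi^2}\Big\}, \tag{10}$$
while it vanishes at a point of norm $D$. In the convex case, error at most $\varepsilon$ therefore forces $\chi\ge W/4$.

In the strongly convex case, we are done if $\chi^2>L/(4\mu)$. Otherwise choose $D:=G/(4\mu\chi)$. Then (10) is at least $\mu D^2$, and the regularized minimum is at most $\mu D^2/2$. So $\varepsilon\ge G^2/(32\mu\chi^2)$, which gives $\chi\ge W/6$.

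*Upper bound.* In the convex case, add $\frac\mu2\|x\|^2$ with $\mu:=\varepsilon/D^2$. In either case, if $L>G^2/\varepsilon$, replace each loss by its $(G^2/\varepsilon)$-smooth Moreau envelope. Each modification costs at most $\varepsilon/2$, and afterwards $\sqrt{L/\mu}\le W$.

Run Proposition 5.2 with $\delta:=\min\{\frac12,\mu\varepsilon/G^2\}$, and project the output onto the ball of radius $G/\mu$. The regularized objectives are $2G$-Lipschitz on this ball. So the output loses at most $6\delta G^2/\mu\le6\varepsilon$ in expectation relative to $x^\star$. This gives error $O(\varepsilon)$ in task (b).

In task (a), conditionally on the pooled multiset of samples, the data are dealt uniformly at random. The same guarantee therefore holds. Proposition 5.1, applied to one device with $nm$ samples and $\lambda=0$, bounds the regularized excess risk of $x^\star$ by $4G^2/(\mu nm)=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
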